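\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sph}{\mathbb{S}^{n-1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Zeroth-order Low-rank Hessian Recovery via Sign Flips}
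\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A second-order finite difference measures a Hessian $H\in\R^{n\times n}$ through a bilinear form $\bu^\top H\bv$. Wang, Wang and Yu proved that if $H$ has rank $r$ and the directions $\bu,\bv$ are uniform on the sphere, then trace norm minimization recovers $H$ from $\mathcal{O}(nr^2\log^2 n)$ such measurements with probability larger than $1-1/n$. We give a short, self-contained proof of their theorem. The idea is that the measurement matrices, with suitably flipped signs, average to nearly a multiple of any prescribed rank-one matrix. The only probabilistic steps are one scalar Chernoff bound and one union bound. The proof needs only $\mathcal{O}(nr^2)$ measurements, and it covers all matrices of rank at most $r$ simultaneously, with probability at least $1-e^{-n}$.
\end{abstract}

\section{Introduction}

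When a function $f:\R^n\to\R$ is available only through its values, its Hessian has to be assembled from finite differences. Doing so entry by entry takes order $n^2$ evaluations. \citet{wwy} showed that far fewer suffice for a Hessian of low rank, whatever the position of its eigenvectors relative to the coordinate axes. This paper gives an elementary proof of their main theorem.

Below we state the recovery problem, describe what the known proofs require, and explain what our argument adds and what it borrows.

\subsection{The Compressed Sensing Formulation}

Let $f$ be twice continuously differentiable and let $H=\nabla^2 f(\bz)$. As $\delta\to0$,
\begin{align*}
\frac{f(\bz+\delta\bu+\delta\bv)-f(\bz+\delta\bu-\delta\bv)-f(\bz-\delta\bu+\delta\bv)+f(\bz-\delta\bu-\delta\bv)}{4\delta^2}\;\to\;\bu^\top H\bv .
\end{align*}
This quotient underlies the Hessian estimators of \citet{wang} and \citet{fengwang}. Following \citet{wwy}, we draw $\bu_1,\bv_1,\dots,\bu_M,\bv_M$ independently and uniformly from the unit sphere $\sph$, and collect the limiting measurements in the sampler
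\begin{align}
\cS:=\frac1M\sum_{i=1}^M\cP_i,\qquad \cP_i:A\mapsto n^2\,\bu_i\bu_i^\top A\,\bv_i\bv_i^\top . \label{eq:sampler}
\end{align}
The estimate of $H$ is a solution of the trace norm program
\begin{align}
\min_{\widehat H\in\R^{n\times n}}\|\widehat H\|_1\quad\text{subject to}\quad \cS\widehat H=\cS H. \label{eq:goal}
\end{align}
The question is how large $M$ must be for \eqref{eq:goal} to return $H$ when $\rank(H)=r$.

\subsection{Existing Matrix Recovery Arguments}

We know of three routes to a guarantee for \eqref{eq:goal}.

\textbf{(M1) The golfing scheme.} \citet{wwy} build a dual certificate in $\mathcal{O}(\log n)$ rounds, following \citet{gross}. They need two matrix concentration estimates, one of them for operators of size $n^2\times n^2$, and each rests on bounds for matrix moments of all orders. The outcome is $M=\mathcal{O}(nr^2\log^2n)$. \citet{liu} apply this result to a zeroth-order cubic Newton method.

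\textbf{(M2) Restricted uniform boundedness.} \citet[Corollary 2.1]{caizhang} proved exact recovery from $\mathcal{O}(nr)$ bilinear measurements with Gaussian directions. Normalizing the directions does not change the feasible set, so their earlier result implies the theorem of \citet{wwy}, with the optimal dependence on $r$. Their proof bounds the $\ell_1$-norm of the measurement vector from above and below, uniformly over matrices of rank $\mathcal{O}(r)$. It then reaches the null space by writing the tail of a singular value decomposition as a convex combination of low-rank matrices.

\textbf{(M3) The small ball method.} \citet{tropp}, \citet{kueng} and \citet{kabanava} analyze symmetric rank-one measurements by the method of \citet{mendelson}, which can also be adapted to \eqref{eq:sampler}. This route gives the optimal rate too. It combines the Paley--Zygmund inequality, the bounded differences inequality, symmetrization and the contraction principle with an operator norm bound for a signed sum of the measurement matrices.

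\subsection{Our Contribution}

We show that the last ingredient of \textbf{(M3)}, an operator norm bound for signed sums, is enough by itself if the signs are chosen well.
\begin{itemize}
\item Given unit vectors $\bx$ and $\by$, flip each $\bu_i$ into the hemisphere around $\bx$ and each $\bv_i$ into the hemisphere around $\by$. The null space of $\cS$ stays the same, but the matrices $\bu_i\bv_i^\top$ now have mean proportional to $\bx\by^\top$. So every $\Delta$ in the null space is nearly orthogonal to every $\bx\by^\top$. This makes the operator norm of $\Delta$ small relative to its trace norm, and exact recovery follows.
\end{itemize}
The proof uses no matrix concentration inequality, iterated certificate, covering of rank-$r$ matrices or empirical process theory. Its probabilistic part does not involve $H$, and the rank enters that part only as an accuracy parameter. Everything we need beyond basic linear algebra and probability is proved here.

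The resulting bound, $\mathcal{O}(nr^2)$, is stronger than that of \citet{wwy} and weaker than that of \citet{caizhang}. The contribution is the proof, not the rate.

\subsection{Prior Arts on Sign Weights and Null Spaces}

Sign-weighted Gaussian averages come from one-bit compressed sensing \citep{planvershynin}, where their concentration is known as the sign product embedding property. The work closest to ours is that of \citet{delogne}. Up to scaling, they study the matrix \eqref{eq:Y} below for $\bx=\by$. They show that its quadratic form concentrates, and use this to estimate features of a signal without reconstructing it. Our Lemma \ref{lem:concen} is a bilinear version of their scalar estimate, with a direct proof. \citet{foucart} use sign-weighted sums of rank-one measurement matrices as search directions in a thresholding algorithm, whose analysis relies on \textbf{(M2)}.

For sparse vectors, \citet{juditsky} certify $\ell_1$-recovery by approximating each coordinate vector in the $\ell_\infty$-norm by a combination of measurement vectors. We use the matrix analogue of this criterion. Lemma \ref{lem:prepare} uses the matrix splitting of \citet{recht}, and Proposition \ref{prop:net} is the textbook net bound \citep[Chapter 4]{vershynin}. We have not seen these ideas combined into a proof of exact recovery from rank-one measurements.

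\section{Notations and Conventions}

For real matrices $A$ and $B$ we write
\begin{itemize}
\item $\|A\|$ for the operator norm, the largest singular value;
\item $\|A\|_1$ for the trace norm, the sum of the singular values;
\item $\langle A,B\rangle=\tr(A^\top B)$, so that $\langle A,B\rangle\le\|A\|\,\|B\|_1$ and $\langle\bx\by^\top,B\rangle=\bx^\top B\by$.
\end{itemize}
Vectors carry the Euclidean norm. We apply $\sign$ only to real numbers, with $\sign(0)=1$. Logarithms are natural, and $n$ and $M$ are positive integers.

\section{Main Results}

\begin{theorem}\label{thm:main}
Let $\cS$ be the sampler \eqref{eq:sampler}, let $r\ge1$, and suppose that $M\ge10^5\,nr^2$. Then with probability at least $1-e^{-n}$, every $H\in\R^{n\times n}$ of rank at most $r$ is the unique solution of its program \eqref{eq:goal}.
\end{theorem}

This contains the main theorem of \citet{wwy}.

\begin{corollary}[Theorem 1 of \citealp{wwy}]\label{cor:wwy}
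There is an absolute constant $C$ with the following property. If $\rank(H)=r$ and $M\ge Cnr^2\log^2n$, then with probability larger than $1-\frac1n$ the only solution of \eqref{eq:goal} is $\widehat H=H$.
\end{corollary}

\begin{proof}
If $r=0$ then $H=0$, and if $n=1$ then $\cS$ is the identity. In both cases recovery is certain. Otherwise, take $C=3\cdot10^5$ and apply Theorem \ref{thm:main}, noting that $\log^2n>\frac13$ and $e^{-n}<\frac1n$.
\end{proof}

We now turn to the proof of Theorem \ref{thm:main}.

\subsection{Preparations}

We need two standard deterministic facts. The first says that adding $\Delta$ to a low-rank matrix increases the trace norm whenever $\|\Delta\|$ is small relative to $\|\Delta\|_1$.

\begin{lemma}\label{lem:prepare}
If $H,\Delta\in\R^{n\times n}$ and $\rank(H)\le r$, then
\begin{align*}
\|H+\Delta\|_1\ge\|H\|_1+\|\Delta\|_1-4r\|\Delta\| .
\end{align*}
\end{lemma}

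\begin{proof}
Let $P$ and $Q$ be the orthogonal projections onto the column space and the row space of $H$. Write $\Delta=\Delta'+\Delta''$, where
\begin{align*}
\Delta'=P\Delta+(I-P)\Delta Q,\qquad \Delta''=(I-P)\Delta(I-Q).
\end{align*}
Both terms of $\Delta'$ have rank at most $r$ and operator norm at most $\|\Delta\|$, so $\|\Delta'\|_1\le2r\|\Delta\|$. The matrices $H$ and $\Delta''$ have orthogonal column spaces and orthogonal row spaces, so $\|H+\Delta''\|_1=\|H\|_1+\|\Delta''\|_1$. Two uses of the triangle inequality give
\begin{equation*}
\|H+\Delta\|_1\ge\|H\|_1+\|\Delta''\|_1-\|\Delta'\|_1\ge\|H\|_1+\|\Delta\|_1-2\|\Delta'\|_1 . \qedhere
\end{equation*}
\end{proof}

The second fact reduces the operator norm to a finite maximum. Its short proof is recalled in the Appendix.

\begin{proposition}\label{prop:net}
There is a set $\cN\subset\sph$ with $|\cN|\le9^n$ such that
\begin{align*}
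\|A\|\le2\max_{\bx,\by\in\cN}\bx^\top A\by\qquad\text{for all }A\in\R^{n\times n}.
\end{align*}
\end{proposition}

\subsection{The High Level Roadmap}

Fix such a set $\cN$. We may assume that $\bu_i=\bg_i/\|\bg_i\|$ and $\bv_i=\bh_i/\|\bh_i\|$, where all the $\bg_i$ and $\bh_i$ are independent standard Gaussian vectors in $\R^n$. For unit vectors $\bx,\by$, define the sign-flipped average
\begin{align}
Y_{\bx,\by}:=\frac1M\sum_{i=1}^M\sign(\bx^\top\bg_i)\,\sign(\by^\top\bh_i)\;\bg_i\bh_i^\top . \label{eq:Y}
\end{align}
The theorem follows from two properties of these matrices.
\begin{itemize}
\item \textbf{(A1):} If $\cS\Delta=0$, then $\langle Y_{\bx,\by},\Delta\rangle=0$ for all $\bx,\by$.
\item \textbf{(A2):} With probability at least $1-e^{-n}$, we have $\left\|Y_{\bx,\by}-\frac2\pi\bx\by^\top\right\|\le\frac1{15r}$ for all $\bx,\by\in\cN$.
\end{itemize}
Property \textbf{(A1)} is immediate: since $\langle\Delta,\cS\Delta\rangle=\frac{n^2}{M}\sum_i(\bu_i^\top\Delta\bv_i)^2$, the equation $\cS\Delta=0$ forces $\bg_i^\top\Delta\bh_i=0$ for every $i$. Property \textbf{(A2)} is proved in Section \ref{sec:concen}.

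\begin{proof}[Proof of Theorem \ref{thm:main} from \textbf{(A1)} and \textbf{(A2)}]
Suppose that the event in \textbf{(A2)} occurs. Let $\rank(H)\le r$, and let $H+\Delta$ be feasible for \eqref{eq:goal} with $\Delta\ne0$, so that $\cS\Delta=0$. By Proposition \ref{prop:net}, there are $\bx,\by\in\cN$ with $\|\Delta\|\le2\,\bx^\top\Delta\by$. Then
\begin{align*}
\frac1\pi\|\Delta\|
\le\Big\langle\frac2\pi\bx\by^\top,\Delta\Big\rangle
\overset{\textbf{(A1)}}{=}\Big\langle\frac2\pi\bx\by^\top-Y_{\bx,\by},\Delta\Big\rangle
\overset{\textbf{(A2)}}{\le}\frac1{15r}\|\Delta\|_1 .
\end{align*}
Since $4\pi<15$, we get $4r\|\Delta\|<\|\Delta\|_1$. Lemma \ref{lem:prepare} now gives $\|H+\Delta\|_1>\|H\|_1$.
\end{proof}

\subsection{The Concentration Argument}\label{sec:concen}

Property \textbf{(A2)} comes from a scalar tail bound. The signs in \eqref{eq:Y} depend on the vectors they multiply, but they disappear once the exponential is bounded in terms of the even function $\cosh$.

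\begin{lemma}\label{lem:concen}
For fixed unit vectors $\bx,\by,\bp,\bq$ and $0<t\le1$,
\begin{align*}
\Pr\left(\bp^\top\Big(Y_{\bx,\by}-\frac2\pi\bx\by^\top\Big)\bq\ge t\right)\le e^{-Mt^2/8}.
\end{align*}
\end{lemma}

\begin{proof}
The component of $\bg_i$ orthogonal to $\bx$ is centered and independent of $\bx^\top\bg_i$. Hence
\begin{align*}
\E\big[\sign(\bx^\top\bg_i)\,\bg_i\big]=\big(\E|\bx^\top\bg_i|\big)\,\bx=\sqrt{2/\pi}\;\bx .
\end{align*}
The same holds for $\bh_i$ and $\by$, so $\E Y_{\bx,\by}=\frac2\pi\bx\by^\top$ by independence.

The number $\bp^\top Y_{\bx,\by}\bq$ is an average of $M$ independent copies of a random variable $Z$ with $|Z|=|\xi\eta|$, where $\xi=\bp^\top\bg_1$ and $\eta=\bq^\top\bh_1$ are independent standard normal variables. Put $\lambda=t/4\le1/4$. Integrating first over $\xi$ and then over $\eta$,
\begin{align*}
\E\cosh(\lambda Z)=\E\cosh(\lambda\xi\eta)=\E e^{\lambda^2\eta^2/2}=(1-\lambda^2)^{-1/2}\le1+\lambda^2 .
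\end{align*}
For every real $s$ we have $e^s=2\cosh s-e^{-s}\le2\cosh s-1+s$. Therefore
\begin{align*}
\E e^{\lambda Z}\le1+\lambda\E Z+2\lambda^2\le e^{\lambda\E Z+2\lambda^2}.
\end{align*}
By Markov's inequality, the probability in question is at most
\begin{equation*}
\big(e^{-\lambda t}\,\E e^{\lambda(Z-\E Z)}\big)^M\le e^{M(2\lambda^2-\lambda t)}=e^{-Mt^2/8}. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of \textbf{(A2)}]
Apply Lemma \ref{lem:concen} with $t=\frac1{30r}$ to every $(\bx,\by,\bp,\bq)\in\cN^4$. Since $M\ge10^5nr^2$, the probability that any of these events occurs is at most
\begin{align*}
9^{4n}\,e^{-M/(7200r^2)}\le e^{9n}\,e^{-10n}=e^{-n}.
\end{align*}
If none occurs, Proposition \ref{prop:net} gives $\|Y_{\bx,\by}-\frac2\pi\bx\by^\top\|\le2t=\frac1{15r}$ for all $\bx,\by\in\cN$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}, and with it that of Corollary \ref{cor:wwy}.

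\section{Conclusion}

The recovery theorem of \citet{wwy} follows from flipping the signs of the measurement directions and applying a scalar Chernoff bound. The argument removes the factor $\log^2n$ and does not use the symmetry of $H$. Since the event in \textbf{(A2)} does not depend on $H$, one draw of directions serves every point at which the Hessian has rank at most $r$. The factor $r^2$ arises because we control only the largest singular value of $\Delta$, which calls for accuracy of order $1/r$ in \textbf{(A2)}. For the optimal order $nr$ we refer to \citet{caizhang}.

\appendix
\section{An Auxiliary Proposition}

\begin{proof}[Proof of Proposition \ref{prop:net}]
If points of $\sph$ are pairwise more than $\frac14$ apart, then the balls of radius $\frac18$ around them are disjoint and lie in a ball of radius $\frac98$. Comparing volumes, there are at most $9^n$ such points. Let $\cN$ be a maximal set of this kind, so that every unit vector is within $\frac14$ of a point of $\cN$.

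Given $A$, choose unit vectors $\bp,\bq$ with $\bp^\top A\bq=\|A\|$, and then $\bx,\by\in\cN$ with $\|\bp-\bx\|\le\frac14$ and $\|\bq-\by\|\le\frac14$. Then
\begin{equation*}
\|A\|=\bx^\top A\by+(\bp-\bx)^\top A\bq+\bx^\top A(\bq-\by)\le\bx^\top A\by+\tfrac12\|A\| . \qedhere
\end{equation*}
\end{proof}

\end{document}
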